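# Optimal Translation of Deterministic Automata into Single Occurrence Regular Expressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single occurrence regular expression (SORE) uses each letter at most once. Bex, Neven, Schwentick and Tuyls translate a single occurrence automaton (SOA) with $n$ letters into an equivalent SORE, or find that there is none, in time $O(n^4)$. Freydenberger and Kötzing later obtained $O(nm)$ for SOAs of size $m$. We solve the problem in deterministic time $O(m)$, and for every deterministic finite automaton. Our method never constructs the SOA, which can be quadratically larger than the input. It also applies to nondeterministic automata, regular expressions and context-free grammars of size $m$, where it finds an equivalent SORE in time $O(m\log m)$ provided that one exists. Testing this proviso is PSPACE-hard for the first two kinds of input and undecidable for the third. For the deterministic regular expressions used in DTDs, we decide it within the same $O(m\log m)$ bound.

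## 1. INTRODUCTION

### 1.1 Motivation

Schema tools compute with automata, but a DTD must be written with regular expressions. In general the translation costs an exponential increase in size [7]. Bex et al. [1] observed that nearly all content models found in practice are SOREs. Their Theorem 1 states that a rewriting procedure recovers a SORE from its SOA in time $O(n^4)$.

This theorem has two limitations. One is the running time. The other is that the input must be an SOA. Consider
$$(a_1+\dots+a_k)(b_1+\dots+b_k).$$
This language has a deterministic finite automaton (DFA) with three states and $2k$ transitions, whereas its SOA has more than $k^2$ edges. Any method that builds the SOA therefore needs quadratic time on DFAs, however fast it processes the SOA afterwards.

### 1.2 Problem setting

We are given a description of size $m$ of a language $L$, and want a SORE for $L$. The size of an automaton is its number of states and transitions, and DFAs may be partial. The size of an expression or grammar is its length. We use the word RAM, with symbols numbered by integers in $O(m)$. All our algorithms are deterministic.

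### 1.3 Approach

The difficulty lies in nested iterations, which earlier algorithms uncover one at a time. We locate all of them at once from two breadth-first searches of the SOA, one from its source and one from its sink. Once the iterations are known, the rest of the expression is determined by a constant number of extremal neighbours of each letter. Both searches and extremal neighbours can be computed on a representation of the SOA of size $O(m)$.

### 1.4 Outline and Contributions

1. We represent the SOA of any context-free language in linear space, and test inclusion in a SORE in linear time. (Section 4)
2. We reconstruct a SORE in linear time from this representation and the letter sets of its iterations. (Section 5)
3. Given a DFA, we return an equivalent SORE or report that none exists in time $O(m)$. Since every SOA is a DFA, this strengthens Theorem 1 of [1] in both scope and running time. (Theorem 1, Section 6)
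4. Given a nondeterministic automaton (NFA), a regular expression or a context-free grammar whose language has a SORE, we find one in time $O(m\log m)$. For deterministic expressions we also decide existence in that time. (Theorems 2 and 3, Section 7)

## 2. RELATED WORK

**SORE inference.** The rewriting approach of [1] is developed further in [2]. The best published bound we know is that of Freydenberger and Kötzing [8]. In time $O(nm)$ they compute an inclusion-minimal SORE language containing that of a given SOA, and hence an equivalent SORE if there is one. We improve the exact translation and do not address minimal generalization.

**Automata to expressions.** Caron and Ziadi [4] characterize the graphs of Glushkov automata by recursively removing the return edges of strong components and reducing the acyclic remainder. We use the same separation of edges, in the form of Brüggemann-Klein's star normal form [3]. Our contribution is to find it without the recursion and without listing the edges. Moreira and Reis [14] and Gulan [10] obtain short expressions from automata whose transition graphs have a series-parallel shape. We assume nothing about the shape of the input.

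**Compact representations.** Chang and Paige [5] represent the Glushkov automaton of an expression in linear space. Section 4 uses this idea together with the usual first and follow relations of a grammar. Groz, Maneth and Staworko [9] test single Glushkov edges through lowest common ancestors, and Lemma 4 starts from a criterion of that kind. Colazzo et al. [6] give fast inclusion tests for a different single occurrence class, with interleaving but restricted iteration.

**Graph algorithms.** We use three published results.

- Lowest common ancestors in a tree can be found in constant time after linear preprocessing [11].
- The decomposition tree of a two-terminal series-parallel multidigraph can be computed in linear time [17].
- For a given sequence of $M$ arc insertions, the forest recording how strong components merge can be computed in time $O(M\log M)$ [16].

The two families of components in Lemma 10 are the loop nesting forests of Steensgaard [15] for the SOA and its reverse.

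## 3. DEFINITIONS

Expressions are built from letters by concatenation, union $+$, option $?$ and iteration $^+$. We write $r^*$ for $(r^+)?$. Every such expression accepts a nonempty word, so inputs with $L\subseteq\{\varepsilon\}$ are rejected at once. An expression $t$ is **nullable** if it accepts $\varepsilon$. Its set of letters is $V(t)$. The letters that can begin and end its words form $\mathrm{first}(t)$ and $\mathrm{last}(t)$. A **loop** of $r$ is a subexpression $t$ such that $t^+$ occurs in $r$.

Let $\rhd$ and $\lhd$ be new symbols. The graph $G(L)$ has as vertices these two symbols and the letters occurring in $L$. It has an edge $(u,v)$ whenever $uv$ is a factor of a word in $\rhd L\lhd$. This is the SOA inferred from $L$ in [1].

For a SORE $r$, put $G(r)=G(L(r))$. By the Glushkov construction [3], its edge set is the union of the following **products**, taken over the expression $\rhd r\lhd$:

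- $\mathrm{last}(t_1)\times\mathrm{first}(t_2)$ for each concatenation $t_1t_2$;
- $\mathrm{last}(t)\times\mathrm{first}(t)$ for each loop $t$.

The paths from $\rhd$ to $\lhd$ spell exactly $\rhd L(r)\lhd$. Hence $L\subseteq L(r)$ iff $G(L)\subseteq G(r)$.

If $t$ is a subexpression of $s$, then $\mathrm{first}(s)\cap V(t)$ is empty or equal to $\mathrm{first}(t)$, and likewise for last. This gives the **boundary property**: if a vertex outside $V(t)$ has an edge into $V(t)$, then its successors in $V(t)$ are exactly $\mathrm{first}(t)$. Symmetrically, an outside vertex with an edge from $V(t)$ has exactly $\mathrm{last}(t)$ as its predecessors there. For subexpressions of $r$, outside vertices of both kinds exist.

A SORE is **normal** if its products are pairwise disjoint and no loop is nullable.

LEMMA 1 (after [3]). *An equivalent normal SORE can be computed in linear time.*

PROOF. Define $N(t)$ and $N^\circ(t)$ recursively. Both fix letters and distribute over union.

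- $N$ also distributes over concatenation and option. We let $N(t^+)$ be $N^\circ(t)^+$, followed by $?$ if $t$ is nullable.
- $N^\circ(t?)=N^\circ(t^+)=N^\circ(t)$.
- $N^\circ(t_1t_2)=N^\circ(t_1)+N^\circ(t_2)$ if both factors are nullable. Otherwise the concatenation is kept, and a factor receives $N^\circ$ if the other factor is nullable and $N$ if not.

By induction, $N(t)$ is equivalent to $t$. Also, $N^\circ(t)$ is non-nullable, has the first and last sets of $t$, and generates exactly the edges of $t$ outside $\mathrm{last}(t)\times\mathrm{first}(t)$. So in $N(r)$ a loop product is disjoint from all products generated inside the loop. A concatenation generates only pairs whose lowest common ancestor it is, which excludes the remaining overlaps. After nullability is computed, one top-down pass suffices. ∎

For normal $r$, each edge is either a **concatenation edge** or a **loop edge** of a unique loop. Concatenation edges run strictly from left to right in $\rhd r\lhd$. The letter sets of the loops are distinct, and any two are nested or disjoint. They form the **loop forest**.

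Let $\delta(v)$ be the distance from $\rhd$ to $v$, and $\delta'(v)$ the distance from $v$ to $\lhd$. Fix corresponding breadth-first trees $T$ and $T'$. Every vertex counts as its own ancestor. A batch of queries for ancestors at given depths takes linear time, by reading the stack of a depth-first traversal.

LEMMA 2. *Let $r$ be normal and let $t$ be a loop.*

*(a) $\delta$ has a constant value $\delta_t$ on $\mathrm{first}(t)$ and is larger on the rest of $V(t)$. The $T$-ancestor at depth $\delta_t$ of any letter of $t$ lies in $\mathrm{first}(t)$. The same holds for $\delta'$, $\delta'_t$, $\mathrm{last}(t)$ and $T'$.*

*(b) All edges of $T$ and $T'$ are concatenation edges.*

*(c) If $t$ lies strictly inside a loop $s$, then $\delta_t\ge\delta_s$ and $\delta'_t\ge\delta'_s$, and at least one inequality is strict.*

PROOF. Let $\mu$ be the least distance of an outside vertex with an edge into $V(t)$. By the boundary property, all of $\mathrm{first}(t)$ has distance at most $\mu+1$. Every path from $\rhd$ into $V(t)$ first meets it in $\mathrm{first}(t)$, after at least $\mu+1$ steps. This and the symmetric argument prove (a).

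A loop edge $(u,v)$ therefore has $\delta(v)\le\delta(u)$ and $\delta'(u)\le\delta'(v)$, which proves (b). In (c) the inequalities follow from (a). Two equalities would put the product of $t$ inside that of $s$. ∎

## 4. REPRESENTING SOAS

A **network** is an acyclic digraph with a source node $v^{\rm out}$ and a sink node $v^{\rm in}$ for each vertex $v$, and any number of inner nodes. It **represents** the graph that has an edge $(u,v)$ iff $u^{\rm out}$ reaches $v^{\rm in}$. For a node $x$, put
$$\mathrm{In}(x)=\{u: u^{\rm out}\text{ reaches }x\},\qquad \mathrm{Out}(x)=\{v: x\text{ reaches }v^{\rm in}\}.$$
Every pair in $\mathrm{In}(x)\times\mathrm{Out}(x)$ is an edge. We discard inner nodes for which one of these sets is empty.

Two operations take time linear in the size of the network.

- **Extremal neighbours.** Given a numbering of the vertices, passes in topological order and its reverse find the two smallest and two largest members of every $\mathrm{In}(x)$ and $\mathrm{Out}(x)$. This includes the predecessor and successor sets of all vertices.
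- **Breadth-first search.** To expand $u$, explore from $u^{\rm out}$ only nodes not visited before. All vertices reachable from a previously visited node have already been discovered.

LEMMA 3. *From an NFA, regular expression or context-free grammar of size $m$ for $L$, a network representing $G(L)$ can be built in time $O(m)$.*

PROOF. Convert the input in linear time into a grammar for $\rhd L\lhd$ without useless symbols and with right-hand sides of length at most two. Compute its nullable symbols. Give every symbol $X$ nodes $X^{\rm out}$ and $X^{\rm in}$. For each production of $X$ and each occurrence of a symbol $Y$ on its right-hand side, add

- $X^{\rm in}\to Y^{\rm in}$, if everything before that occurrence is nullable;
- $Y^{\rm out}\to X^{\rm out}$, if everything after it is nullable.

For $X\to YZ$, also add $Y^{\rm out}\to Z^{\rm in}$.

For terminals $u,v$, the node $u^{\rm out}$ reaches $Y^{\rm out}$ iff $Y$ derives a word ending in $u$. Likewise, $Z^{\rm in}$ reaches $v^{\rm in}$ iff $Z$ derives a word beginning with $v$. Two adjacent letters in a derivation tree are separated at a production $X\to YZ$, and every production occurs in some derivation. So the represented graph is $G(L)$. Contracting strong components makes the network acyclic. ∎

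We next show how to check a candidate expression.

LEMMA 4. *Given a network for $G(L)$ and a SORE $r$ over the same letters, $L\subseteq L(r)$ can be tested in linear time.*

PROOF. Work in the syntax tree of $\rhd r\lhd$. Write $u\prec v$ if the lowest common ancestor of $u$ and $v$ is a concatenation with $u$ on the left.

For $v\ne\rhd$, let $X(v)$ be the letter set of the smallest subexpression that contains $v$ but does not have it as a first letter. Let $F(v)$ be the letter set of the largest loop having $v$ as a first letter, or $\emptyset$ if there is none. Define $X'(u)$ and $F'(u)$ symmetrically for last letters. We claim that $(u,v)$ is an edge of $G(r)$ iff

1. $u\in X(v)$ and $v\in X'(u)$;
2. $u\prec v$ or $u\in F(v)$;
3. $u\prec v$ or $v\in F'(u)$.

Suppose $u\prec v$, with lowest common ancestor $t_1t_2$. Then condition 1 says that $u\in\mathrm{last}(t_1)$ and $v\in\mathrm{first}(t_2)$. This is sufficient for an edge, and necessary by the boundary property.

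Suppose $u\not\prec v$. An edge must then belong to a loop product, and all three conditions follow. Conversely, conditions 2 and 3 give two nested loops that both contain $u$ and $v$. In the smaller one, $u$ is last and $v$ is first. This proves the claim.

Let $\pi_1$ number the leaves from left to right. Let $\pi_2$ do so after the operands of every union are exchanged. Then $u\prec v$ iff $\pi_i(u)<\pi_i(v)$ for both $i$, and subexpressions are intervals in both numberings. If $F(v)\neq\emptyset$, condition 2 is therefore equivalent to
$$\pi_i(u)\le\max\pi_i(F(v))\qquad(i=1,2).$$
Condition 3 is symmetric, and condition 1 asks for membership in intervals.

Thus $G(r)$ is defined by a conjunction of constantly many inequalities. Each bounds $\pi_i(u)$ in terms of $v$, or $\pi_i(v)$ in terms of $u$. Traversals of the syntax tree give all the bounds. It suffices to check them on the extremal neighbours in $G(L)$. ∎

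An expression is **deterministic** if its Glushkov automaton, whose non-initial states are the letter occurrences, is deterministic.

LEMMA 5. *Equivalence of a SORE $r$ with a DFA or a deterministic expression can be tested in linear time.*

PROOF. Compare the letters that occur and test $L\subseteq L(r)$ by Lemmas 3 and 4. Suppose these tests succeed, and consider a DFA for $\rhd L\lhd$ without useless states. If a transition labelled $u$ enters state $q$, then every label leaving $q$ is a successor of $u$ in $G(r)$.

We have $L=L(r)$ iff, for every such transition, the out-degree of $q$ equals that of $u$. Indeed, if the degrees agree, the DFA can read every path of $G(r)$ from $\rhd$. Conversely, if $L=L(r)$, each such path is a prefix of an accepted word, and determinism forces all successors of $u$ to leave $q$.

To compute the out-degrees in $G(r)$, make $r$ normal. Pass down the syntax tree the number $o(t)$ of successors that a last letter of $t$ receives from products above $t$, starting with $0$:

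- for $t=t_1t_2$, put $o(t_2)=o(t)$ and $o(t_1)=|\mathrm{first}(t_2)|$, adding $o(t)$ to the latter if $t_2$ is nullable;
- for a loop, put $o(t)=o(t^+)+|\mathrm{first}(t)|$;
- unions and options pass the value on.

The products are disjoint, so the values at the leaves are the out-degrees. For a deterministic expression, the same computation with occurrences treated as distinct letters gives the out-degrees of its Glushkov automaton. That automaton need not be built. ∎

## 5. FROM LOOP FOREST TO SORE

Throughout this section, $r$ is an unknown normal SORE.

### 5.1 Expressions without loops

Suppose $r$ has no loops. Erase the options in $\rhd r\lhd$, and flatten nested concatenations and nested unions. The result is the **shape** of $r$, a tree of alternating *series* and *parallel* nodes. The order of the children of a parallel node is immaterial.

LEMMA 6. *Let $r$ have no loops. From a network representing $G(r)$, possibly with additional edges $(v,v)$, the shape of $r$ and an equivalent SORE can be computed in linear time.*

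PROOF. *Recovering the shape.* Add all arcs $v^{\rm in}\to v^{\rm out}$ temporarily, and sort the strong components topologically. The represented graph has no cycles except self-edges, so the positions of the nodes $v^{\rm in}$ give a topological order of $G(r)$. In this order, let $p(v)$ be the last predecessor of $v$ and $s(v)$ its first successor, in both cases excluding $v$ itself. These are found as extremal neighbours.

The shape describes a two-terminal series-parallel multidigraph whose arcs are the vertices of $G(r)$. If arc $u$ ends where arc $v$ starts, then $(u,v)\in G(r)$. Conversely, if $(u,v)\in G(r)$, some path of the multidigraph begins with $u$ and ends with $v$.

It follows that $p(v)$ is the last, in our order, of the arcs ending where $v$ starts. Use this arc as the name of that junction. Then arc $v$ runs from junction $p(v)$ to junction $p(s(v))$, except for the outer ends of $\rhd$ and $\lhd$. We have recovered the multidigraph. Its flattened decomposition tree is unique, so [17] yields the shape.

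*Recovering the options.* Consider a series node with children $B_1,\dots,B_k$, identified with their letter sets. Call $(i,j)$, with $0\le i<j\le k$, a **skip** if some nullable subexpression has letter set $B_{i+1}\cup\dots\cup B_j$. Also declare $(0,k)$ a skip, and call all other skips **proper**. The sets of children spanned by two skips are nested or disjoint.

Write $i\leadsto j$ if a possibly empty chain of skips leads from $i$ to $j$. The definition of the products gives, for $1\le i\le j<k$:

- there are edges from $B_i$ to $B_{j+1}$ iff $i\leadsto j$, and they form $\mathrm{last}(B_i)\times\mathrm{first}(B_{j+1})$;
- $\mathrm{last}(B_i)$ belongs to the last set of the node iff $i\leadsto k$;
- $\mathrm{first}(B_{j+1})$ belongs to its first set iff $0\leadsto j$.

At a parallel node, first and last sets are unions. So the shape and the chains of proper skips determine $G(r)$.

Put
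$$\rho(i)=\max\{j:i\leadsto j\},\qquad \lambda(j)=\min\{i:i\leadsto j\}.$$
We have $\rho(0)=k$. For $0<i<k$, take the rightmost successor of any letter of $B_i$, in the leaf order of the shape. If it lies outside the node, then $\rho(i)=k$. Otherwise it lies in $B_{\rho(i)+1}$. Extremal neighbours, one bottom-up pass and a batch of ancestor queries thus give $\rho$ at all series nodes. We obtain $\lambda$ symmetrically.

Let $(i_x,j_x)$ be the shortest skip spanning $B_x$. Then
$$i_x=\max\{i<x:\rho(i)\ge x\},\qquad j_x=\min\{j\ge x:\lambda(j)<x\}.$$
Indeed, $\rho(i_x)\ge x$. If $i<x\le\rho(i)$, a chain starting at $i$ contains a skip spanning $B_x$. That skip contains $(i_x,j_x)$, so $i\le i_x$. The second formula is symmetric.

All $i_x$ are found in one scan: at step $x$, push $x-1$, and pop while the top $i$ has $\rho(i)<x$. A reverse scan finds all $j_x$.

Any skip not of the form $(i_x,j_x)$ is tiled by shorter skips. Hence the proper skips we found generate all proper skips. Bracket each of them and mark it with $?$.

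This creates no other chains. By induction from the leaves, a node that becomes nullable is the letter set of a nullable subexpression of $r$. If it is a child of a series node, it is therefore already a skip. The resulting expression has graph $G(r)$. No proper skip spans a marker, so the markers can be dropped. ∎

### 5.2 Separating the loops

LEMMA 7. *From a network for $G(r)$ and the loop forest of $r$, an equivalent SORE can be computed in linear time.*

PROOF. A **region** is the letter set of a loop, or the set of all vertices. The **items** of a region $X$ are the maximal regions strictly inside it and the remaining single vertices. The **body** of $X$ is its loop, or $r$ at the root, with each maximal subexpression $t^+$ in it replaced by one letter.

Bodies have no loops. Since loops are non-nullable, two items are joined in the graph of the body exactly when a concatenation edge of $G(r)$ joins them. We build networks of linear total size for all bodies. Lemma 6 and substitution then finish the proof.

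For a network node $x$, let $A(x)$ and $B(x)$ be the smallest regions containing $\mathrm{In}(x)$ and $\mathrm{Out}(x)$. Compute them by propagating lowest common ancestors. Make a **copy** $(x,X)$ for each $X\in\{A(x),B(x)\}$.

For an arc $x\to y$, consider at most five regions: $A(x)$, $B(x)$, $A(y)$, $B(y)$, and the smallest region containing $A(x)\cup B(y)$. For each such $X$, add an arc to the network of $X$ as follows.

- It starts at $\alpha^{\rm out}$ if $\mathrm{In}(x)$ lies in an item $\alpha$ of $X$, and otherwise at $(x,X)$.
- It ends at $\beta^{\rm in}$ if $\mathrm{Out}(y)$ lies in an item $\beta$ of $X$, and otherwise at $(y,X)$.

Omit the arc if a required copy does not exist. The items are found by ancestor queries, so time and total size are linear.

CLAIM 1. *If the network of $X$ represents $(\alpha,\beta)$, then $G(r)$ has an edge from $\alpha$ to $\beta$.*

A representing path projects to a path from some $x$ to some $y$ in the original network, with $\emptyset\ne\mathrm{In}(x)\subseteq\alpha$ and $\emptyset\ne\mathrm{Out}(y)\subseteq\beta$.

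CLAIM 2. *If a concatenation edge $(u,v)$ joins distinct items $\alpha,\beta$ of $X$, then the network of $X$ represents $(\alpha,\beta)$.*

Take a path $u^{\rm out}=x_0,\dots,x_\ell=v^{\rm in}$. Let $i<\ell$ be largest with $\mathrm{In}(x_i)\subseteq\alpha$. Let $j>i$ be least with $\mathrm{Out}(x_j)\subseteq\beta$.

For $i<h<j$, the set $\mathrm{In}(x_h)$ contains $u$ and is not contained in $\alpha$, so $A(x_h)\supseteq X$. Likewise $B(x_h)\supseteq X$. Suppose both inclusions are strict. Then $X=V(t)$ for a loop $t$, the vertex $v$ has a predecessor outside $X$, and $u$ has a successor outside $X$. By the boundary property, $(u,v)\in\mathrm{last}(t)\times\mathrm{first}(t)$, contrary to normality.

So all copies $(x_h,X)$ with $i<h<j$ exist, and they give a path from $\alpha^{\rm out}$ to $\beta^{\rm in}$. If $j=i+1$, then $X$ is the fifth region of the arc $x_i\to x_j$, and we added a direct arc. This proves the claim.

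At the root, the only surplus edges are now self-edges. For $X=V(t)$, there may also be edges from last items to first items. By Lemma 2(a), the last and first items are those attaining the minimum of $\delta'$ and of $\delta$ on $X$, respectively. By normality, no edge of the body leads from a last item to a first item.

To remove these pairs, take two duplicates of the network with common sources and sinks. In one, delete the arcs leaving last items. In the other, delete the arcs entering first items. Finally, connect $\rhd$ to the first items and the last items to $\lhd$. Lemma 6 now applies. ∎

## 6. FROM DFA TO SORE

It remains to find the loop forest. The next lemma shows that a single adjacency query classifies an edge, however deeply the loops are nested. We continue to assume that $r$ is normal.

LEMMA 8. *An edge $(u,v)$ of $G(r)$ is a loop edge iff $\delta(v)\le\delta(u)$, $\delta'(u)\le\delta'(v)$, and $(y,x)$ is an edge, where*

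- *$x$ is the $T$-ancestor of $u$ at depth $\delta(v)$;*
- *$y$ is the $T'$-ancestor of $v$ at depth $\delta'(u)$.*

PROOF. If $(u,v)$ is a loop edge of $t$, Lemma 2(a) gives the inequalities, $x\in\mathrm{first}(t)$ and $y\in\mathrm{last}(t)$. So $(y,x)$ is an edge.

Conversely, suppose the conditions hold for a concatenation edge $(u,v)$. Follow $T$ from $x$ to $u$, take the edge to $v$, and follow $T'$ to $y$. By Lemma 2(b), this path runs strictly from left to right. Hence $(y,x)$ is a loop edge of some $t$.

The interval $V(t)$ contains $x$ and $y$, so it contains $u$ and $v$. Since $\delta(v)=\delta(x)=\delta_t$ and $\delta'(u)=\delta'(y)=\delta'_t$, Lemma 2(a) puts $(u,v)$ in the product of $t$. This contradicts normality. ∎

For an SOA we could test every edge. For a DFA there may be too many, so we test representatives. Let $\Lambda(u)$ be the set of loops in which $u$ is last.

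LEMMA 9. *(a) $|\Lambda(u)|$ is the number of $T$-ancestors of $u$ that are successors of $u$.*

*(b) If $u$ and $u'$ have the same successors, then one of $\Lambda(u),\Lambda(u')$ contains the other, and their sizes differ by at most one.*

PROOF. (a) The loops in $\Lambda(u)$ are nested and all have $\delta'_t=\delta'(u)$. By Lemma 2(c), their values $\delta_t$ are distinct. Each contributes the ancestor of $u$ at depth $\delta_t$. Conversely, an edge from $u$ to an ancestor does not run from left to right, by Lemma 2(b). It is therefore a loop edge of some $t\in\Lambda(u)$ and ends at depth $\delta_t$.

(b) Let $t\in\Lambda(u)\setminus\Lambda(u')$. If a loop contains both letters, then both or neither have a successor outside it, so both or neither are last in it. Hence $u'\notin V(t)$.

Take $v\in\mathrm{first}(t)$, a common successor. If $(u',v)$ were a loop edge of $s$, then $s$ would strictly contain $t$, and $u$ would be last in $s$. The edge $(u,v)$ would lie in two products. So $(u',v)$ is a concatenation edge, and $u'$ lies to the left of $V(t)$, hence of $u$. The symmetric conclusion cannot hold as well, so $\Lambda(u')\subseteq\Lambda(u)$.

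Finally, suppose $\Lambda(u)\setminus\Lambda(u')$ contains two loops, $t$ inside $s$. The edges from $u'$ to $\mathrm{first}(t)$ enter $V(s)$ from outside. So $\mathrm{first}(t)\subseteq\mathrm{first}(s)$, and the two products overlap, a contradiction. ∎

**Algorithm 1** DFA2SORE

*Input:* a DFA for $L$. *Output:* a SORE for $L$, or "none".

1. Build a network for $G(L)$, and compute $\delta,\delta',T,T'$.
2. Form a DFA for $\rhd L\lhd$ without useless states. For each symbol $u$, let $q(u)$ be the target of one transition labelled $u$.
3. Let $c(u)$ count the $T$-ancestors of $u$ among the labels leaving $q(u)$. Group the symbols by $(q(u),c(u))$.
4. For one representative $u$ of each group, and each label $v$ leaving $q(u)$, classify $(u,v)$ by Lemma 8.
5. Derive the loop forest, as described below.
6. Compute a SORE by Lemma 7, and return it if it passes the test of Lemma 5.

Both of our algorithms answer "none" if a step is undefined, a test fails, the result is not a SORE over the letters of $L$, or the time bound for positive instances is exceeded.

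THEOREM 1. *Given a DFA of size $m$, and in particular an SOA, DFA2SORE returns an equivalent SORE or correctly reports that none exists. It runs in time $O(m)$.*

PROOF. By step 6, a returned expression is correct. So assume $L=L(r)$ with $r$ normal. We show that all steps succeed in linear time. As in Lemma 5, the labels leaving $q(u)$ are exactly the successors of $u$.

*Step 3.* Traverse $T$ depth first, keeping a counter for each state. On entering $v$, increment the counters of all states with an outgoing label $v$, and undo this on leaving $v$. Read $c(u)$ from the counter of $q(u)$ just after entering $u$. Each transition is handled twice. By Lemma 9, each state gives at most two groups, and $\Lambda$ is constant on each group.

*Step 4.* All members of a group have the same loop successors and the same concatenation successors. There are $O(m)$ tests. Their ancestor queries form one batch. Each adjacency query asks whether a label $x$ leaves $q(y)$, and all are answered by radix sorting them together with the transitions.

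*Step 5.* Let $r^-$ be $r$ with its iteration operators erased. Its edges are the concatenation edges of $r$. They are represented by a network of size $O(m)$ with one inner node per group. Lemma 6 gives the shape of $r^-$.

Sort the loop successors of each representative $u$ by $\delta$. The loops in $\Lambda(u)$ have distinct values $\delta_t$, so the resulting classes are exactly the sets $\mathrm{first}(t)$ for $t\in\Lambda(u)$. Symmetrically, loops sharing a first letter have distinct values $\delta'_t$. The pair $(\min\mathrm{first}(t),\delta'(u))$ therefore identifies $t$. Radix sorting these pairs gives, for every loop, its first set and the groups that make up its last set. These lists have total length $O(m)$.

If $t$ has more than one letter, then $V(t)$ is a union of at least two children of a node of the shape. There are two cases.

- At a parallel node, these are the children meeting $\mathrm{first}(t)$.
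- At a series node, they run from the leftmost child meeting $\mathrm{first}(t)$ to the rightmost child meeting $\mathrm{last}(t)$.

In both cases the node is the lowest common ancestor of $\mathrm{first}(t)\cup\mathrm{last}(t)$. For a one-letter loop, that ancestor is the letter itself. Each group is needed only through its leftmost and rightmost members, so we locate all sets $V(t)$ in time $O(m)$. At each node they form a nested or disjoint family of intervals or of explicitly listed sets. Sorting by endpoints or by size arranges them into the loop forest.

*Step 6* succeeds in linear time by Lemmas 7 and 5. ∎

## 7. FROM GRAMMAR TO SORE

A general network does not support fast adjacency queries, so we need another way to find the loops. Let $G_k$ and $G'_k$ be the subgraphs of $G(r)$ induced by $\delta\ge k$ and by $\delta'\ge k$. A strong component is **cyclic** if it contains an edge.

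LEMMA 10. *For normal $r$, the letter sets of the loops are exactly the cyclic strong components of the graphs $G_k$ and $G'_k$, for $k\ge1$.*

PROOF. By Lemma 2(a), a loop edge in $G_k$ belongs to a loop $t$ with $\delta_t\ge k$, and all of $V(t)$ then lies in $G_k$. The maximal sets $V(t)$ with $\delta_t\ge k$ are disjoint, strongly connected intervals. Every edge of $G_k$ not inside one of them runs from left to right. So they are exactly the cyclic components of $G_k$. The same holds for $G'_k$.

Now let $t$ be any loop. If it lies in no other loop, it appears in $G_1$. Otherwise, let $s$ be the smallest loop strictly containing it. By Lemma 2(c) and symmetry, we may assume $\delta_t>\delta_s$. Then every loop strictly containing $t$ has a smaller value of $\delta$, so $V(t)$ appears in $G_{\delta_t}$. ∎

EXAMPLE. Take $((b?(a+c))^+d)^+e$, the running example of [1]. On $a,b,c,d,e$, the values of $\delta$ are $1,1,1,2,3$, and those of $\delta'$ are $3,4,3,2,1$. The outer loop $\{a,b,c,d\}$ appears in $G_1$. The inner loop $\{a,b,c\}$ appears in $G'_3$ but in no $G_k$.

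**Algorithm 2** CFG2SORE

*Input:* an NFA, regular expression or context-free grammar for $L$. *Output:* a SORE, or "none".

1. Build a network for $G(L)$, and compute $\delta$ and $\delta'$.
2. Insert the arcs $v^{\rm in}\to v^{\rm out}$ in rounds of decreasing $\delta(v)$. Compute the forest of the cyclic strong components present at the ends of rounds.
3. Do the same for $\delta'$, starting from the original network. Merge the two forests of letter sets.
4. Compute a SORE by Lemma 7, and return it if it passes the test of Lemma 4.

THEOREM 2. *On input of size $m$, CFG2SORE runs in time $O(m\log m)$, and any SORE it returns accepts all of $L$. If $G(L)=G(r)$ for some SORE $r$, it returns a SORE equivalent to $r$. In particular, it returns a SORE for $L$ whenever one exists.*

PROOF. The containment is checked in step 4. Suppose $G(L)=G(r)$ with $r$ normal.

After the round for distance $k$, a path can pass from $v^{\rm in}$ to $v^{\rm out}$ exactly when $\delta(v)\ge k$. The network itself is acyclic. Its cyclic components $C$ therefore correspond to those of $G_k$, through $C\mapsto\{v:v^{\rm in}\in C\}$. By [16], the forest of these components is computed in time $O(m\log m)$. The same holds for $\delta'$.

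By Lemma 10, the two forests together contain exactly the sets of the loop forest. To merge them, process their sets by increasing size with a union-find structure on the letters. For each set, unite one representative from each of its children in its own forest, counting single letters as leaves. Discard duplicate sets. This takes time $O(m\log m)$. Lemmas 7 and 4 complete the proof. ∎

The hypothesis $G(L)=G(r)$ also covers samples that are representative for $r$ in the sense of [1]. Such a sample can thus be given by a grammar and need not be expanded.

THEOREM 3. *Given a deterministic regular expression of size $m$, one can return an equivalent SORE or report that none exists in time $O(m\log m)$.*

PROOF. Run CFG2SORE and check its result by Lemma 5. ∎

A standard reduction explains why Theorem 2 does not also decide existence. For $K\subseteq\{a,b\}^*$, put $\Delta=\{a,b,\#\}$ and
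$$L=(\Delta^*\setminus\#\{a,b\}^*)\ \cup\ \#K.$$
Then $G(L)=G(\Delta^*)$. So $L$ has a SORE iff $L=\Delta^*$, that is, iff $K=\{a,b\}^*$. This universality problem is PSPACE-hard for NFAs and regular expressions [13], and undecidable for context-free grammars [12].

## 8. DISCUSSION

The translation problem of [1] can be solved in linear time, and for all DFAs. For NFAs, expressions and grammars, an existing SORE can be found in time $O(m\log m)$. The hardness of deciding existence lies entirely in checking that this one candidate accepts no additional words.

The logarithmic factor in Theorems 2 and 3 arises only in computing the loop forest, and we leave open whether it can be removed. Our bounds are theoretical, and we report no experiments.

## 9. REFERENCES

[1] G. J. Bex, F. Neven, T. Schwentick, and K. Tuyls. Inference of concise DTDs from XML data. *VLDB*, 115–126, 2006.

[2] G. J. Bex, F. Neven, T. Schwentick, and S. Vansummeren. Inference of concise regular expressions and DTDs. *ACM TODS*, 35(2), 2010.

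[3] A. Brüggemann-Klein. Regular expressions into finite automata. *Theor. Comput. Sci.*, 120(2), 1993.

[4] P. Caron and D. Ziadi. Characterization of Glushkov automata. *Theor. Comput. Sci.*, 233, 2000.

[5] C.-H. Chang and R. Paige. From regular expressions to DFA's using compressed NFA's. *Theor. Comput. Sci.*, 178, 1997.

[6] D. Colazzo, G. Ghelli, L. Pardini, and C. Sartiani. Almost-linear inclusion for XML regular expression types. *ACM TODS*, 38(3), 2013.

[7] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *J. Comput. Syst. Sci.*, 12, 1976.

[8] D. D. Freydenberger and T. Kötzing. Fast learning of restricted regular expressions and DTDs. *Theory Comput. Syst.*, 57(4), 2015.

[9] B. Groz, S. Maneth, and S. Staworko. Deterministic regular expressions in linear time. *PODS*, 2012.

[10] S. Gulan. Series parallel digraphs with loops. *Theory Comput. Syst.*, 53(2), 2013.

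[11] D. Harel and R. E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.*, 13(2), 1984.

[12] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[13] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.

[14] N. Moreira and R. Reis. Series-parallel automata and short regular expressions. *Fundam. Inform.*, 91, 2009.

[15] B. Steensgaard. Sequentializing program dependence graphs for irreducible programs. Report MSR-TR-93-14, Microsoft Research, 1993.

[16] R. E. Tarjan. An improved algorithm for hierarchical clustering using strong components. *Inf. Process. Lett.*, 17(1), 1983.

[17] J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM J. Comput.*, 11(2), 1982.
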